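# Adaptive Union Bounds for Sequential Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

A race discards inferior arms one after another, yet the usual confidence bounds go on paying for all $K$ entrants. We ask when it is enough to pay for the $m$ survivors. The answer depends on the *setback* $s$ of the race, the largest factor by which the sample size of the eliminating arm ever falls. For $1/2$-subgaussian arms under arbitrary adaptive sampling, a penalty $\gamma\log m$ is valid if $\gamma>s/2$, and can fail with probability near one if $\gamma<s/2$. In particular, if the most sampled arm does the eliminating, one gets a rule that is correct under every sampling scheme and never refers to $K$. If the empirical leader does it, no polynomial penalty has this property. We apply these results to the Adaptive Hoeffding Race, whose published proof has a gap, and to best arm identification.

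## 1 Introduction

Elimination algorithms for best arm identification take two union bounds, one over time and one over arms. The first is well understood. Zhao, Zhou, Sabharwal and Ermon [1] show that Hoeffding's inequality holds at a data-dependent sample size once an iterated logarithm is added to the boundary.

The second usually adds $\log K$ to the boundary, even when only two arms are left. The Adaptive Hoeffding Race of [1] is an exception. It charges the empirical leader only for the arms still in the race, and its analysis treats their number as a constant. But the survivors have been selected by the data, and the last of them may be the luckiest of a large crowd. This raises a question parallel to the one that [1] answers for time: *when can the size of a union bound be replaced by the random number of survivors, and at what price?*

We determine the exact coefficient of the required penalty. It is governed by the order in which arms with different sample sizes make their eliminations. If these sample sizes never decrease, the coefficient is that of an ordinary union bound. If they can fall by a factor $s$, the coefficient must be multiplied by $s$. The upper bound places no restriction on how arms are sampled. The lower bound holds even when, as in [1], only the empirical leader may eliminate.

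We then give a modified count that is valid in every race. We also show that the Adaptive Hoeffding Race, with its own sampling rule, fails for some parameters to which its published argument applies. Finally, we obtain a simple algorithm whose cost is essentially that of $K-1$ sign tests with no multiplicity correction.

## 2 Races and Their Properties

**Definition 1** (Problem setup). There are $K$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$, in an order unknown to the agent. Each arm has an i.i.d. stream of rewards, and the streams are independent. Rewards are $1/2$-subgaussian, that is, $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for all $\lambda$. We write $\hat\mu_i(n)$ for the mean of the first $n$ rewards of arm $i$, and $n_i$ for its current number of samples.

Fix $c>1$, $a>c/2$, $b\ge a\log(\log_c2+1)$ and $\gamma>0$. Define

$$g(n)=a\log(\log_cn+1)+b,\qquad r_m(n)=\sqrt{\frac{g(n)+\gamma\log m}{n}}.$$

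Since $g$ is concave and $g(2)\le2g(1)$, the sequence $g(n)/n$ is nonincreasing. Hence so is each $r_m$.

**Definition 2** (Race). A race is a sequence of *pulls* of surviving arms and *rulings*. In a ruling, a sampled survivor $j$, called the *judge*, posts the *bar*

$$B=\hat\mu_j(n_j)-r_m(n_j),$$

where $m$ is the number of survivors. Any arms $i$ with

$$U_i:=\hat\mu_i(n_i)+r_1(n_i)<B$$

may then be removed. An unsampled arm has $U_i=\infty$.

In a *leader race*, the survivor with the largest empirical mean computes its bar after every pull. If the bar can remove any arm, the leader rules and removes all that it can. Otherwise no ruling takes place. Throughout, ties are broken in a fixed order.

**Definition 3** (Setback). A sequence of rulings has *setback at most* $s\ge1$ if, after a ruling by a judge with $n$ samples, every later judge has at least $n/s$ samples. Let $F_s$ be the event that arm 1 is removed and the rulings up to and including its removal have setback at most $s$.

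### 2.1 Fixed vs. Adaptive Union Bounds

Put $\epsilon=\zeta(2a/c)e^{-2b/c}$, where $\zeta$ is the Riemann zeta function. The Adaptive Hoeffding inequality [1, Theorem 1] states that for every arm $i$ and every $x\ge0$,

$$\Pr\Big[\exists n:\ \hat\mu_i(n)-\mu_i\ge\sqrt{(g(n)+x)/n}\Big]\le\epsilon\,e^{-2x/c}.\tag{1}$$

The same bound holds for downward deviations. So if $\gamma=c/2$ and every judge uses $K$ in place of $m$, arm 1 is removed with probability at most $2\epsilon$.

The proof of Theorem 5 in [1] applies (1) with $x=(c/2)\log m$ and sums over the survivors. This step is not justified, because both $x$ and the range of the sum depend on the rewards. The inequality (1) itself is unaffected.

### 2.2 Pivot Principle

Our replacement for that step is deterministic. Give each arm an allowance for luck that grows with its true rank. Call the arm that can then look best the *pivot*.

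**Proposition 1.** *Let $0\le\phi_1\le\dots\le\phi_K$ and $v_j(n)=\sqrt{(g(n)+\phi_j)/n}$. Let $J(n)$ be the least index maximizing $\mu_j+v_j(n)$. Then $J$ is nonincreasing, and whenever $n\le n'\le sn$,*

$$\max_k\big(\mu_k+v_k(n')\big)\le\mu_{J(n)}+\sqrt{\frac{g(n')+s\,\phi_{J(n)}}{n'}}.\tag{2}$$

Informally, the arms ranked at or above the pivot protect one another. While they survive, they keep $m$ large. By (2), a large $m$ keeps the bar below their means. This protection lasts until some judge has more than $sn$ samples.

### 2.3 Related Bounds

Hoeffding races [2], successive elimination [3] and LUCB [4] charge every arm $\log K$. LUCB++ [5] charges it to the leader only. The likelihood ratio thresholds of [6], and the elimination rules of [7], are valid under every sampling rule, but their calibration also depends on the size of the whole problem. De Heide [8] gives a recent account of where this term comes from. Heidrich-Meisner and Igel [9] update their union bound as candidates drop out, but keep paying for the tests already made.

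Several algorithms avoid $\log K$ through a specially designed sampling rule. They include exponential-gap elimination [10], lil'UCB [11], and the algorithms that settle the gap-entropy conjecture [12, 13]. Our proof shares with these analyses the idea that many good arms are unlikely to be underestimated together. It differs in making no use of the sampling rule.

For a single batch of data, shrinking the multiplicity is the idea behind step-down testing [14] and step-down subset selection [15]. It also drives recent work on the winner's curse [16, 17, 18]. The obstruction studied here arises only when successive eliminations rest on different sample sizes.

## 3 New Survivor Bounds

**Theorem 1** (Survivor Inequality). *Let $s\ge1$.*

1. *If $\gamma<s/2$, then for every choice of $a,b,c$ and every $\eta>0$, there are an instance and a leader race with a nonanticipating sampling rule such that*
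$$\Pr[F_s]\ge1-\eta.$$
*When $s>1$, all rewards can be taken in $[-1/2,1/2]$.*

2. *If $\gamma>sc/2$, then for every $K$, every instance and every race,*
$$\Pr[F_s]\le\Big(2+\zeta\Big(\frac{2\gamma}{sc}\Big)\Big)\,\zeta\Big(\frac{2a}{c}\Big)\,e^{-2b/c}.\tag{3}$$

The factor $c$ between the two parts affects only the explicit form of (3). For any fixed $a,c$ and any $\gamma>s/2$, the worst-case probability of $F_s$ tends to zero as $b\to\infty$ (Appendix A.2). The critical coefficient is therefore exactly

$$\gamma^*(s)=s/2.$$

To see where this value comes from, consider a crowd of $K$ arms with gap $\Delta$. After $n$ samples, the luckiest is about $\sqrt{(\log K)/(2n)}-\Delta$ above $\mu_1$. The best arm, judging with $sn$ samples, can remove the rest of the crowd once $\Delta$ exceeds about $\sqrt{\gamma(\log K)/(sn)}$. If $\gamma<s/2$, this leaves the lucky arm far ahead, with almost no penalty left to pay. More work is needed in a leader race, where the lucky arm would displace the best arm as judge.

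Call the survivor with the most samples the *veteran*. A judge never removes itself, so a race judged by its veteran has setback 1.

**Corollary 1.** *Take $a=0.6$, $c=1.1$ and $\gamma=0.66$. If every ruling is made by the veteran, then under any sampling rule and for any number of arms,*

$$\Pr[\text{the best arm is ever removed}]\le90\,e^{-1.8b}.$$

### 3.1 Races with Unbounded Setback

A judge with few samples can still rule safely, provided it takes its count from an earlier moment.

**Definition 4** (Look-back count). Fix $s\ge1$. The *look-back count* of a judge with $n$ samples is the number of survivors just before the first ruling by a judge with more than $sn$ samples. If there has been no such ruling, it is the current number of survivors.

**Theorem 2** (Look-back Survivor Inequality). *Let $\gamma>sc/2$, and let every judge use its look-back count as $m$. Except on an event whose probability is at most the right side of (3), every bar is at most $\mu_1$ and arm 1 is never removed. This holds simultaneously for all choices of pulls and judges.*

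Merely enlarging the penalty does not have the same effect.

**Theorem 3.** *Replace $\gamma\log m$ by $m^p-1$, for any positive integer $p$. For every $a,b,c$ and $\eta>0$, some leader race with a nonanticipating sampling rule and rewards in $[-1/2,1/2]$ removes arm 1 with probability at least $1-\eta$.*

## 4 Applications

### 4.1 The Adaptive Hoeffding Race

Algorithm 1 of [1] is the leader race with $\gamma=c/2$ that always pulls the arm with the largest radius. The radius is $r_m$ for the leader, $r_1$ for other sampled arms, and infinite for unsampled arms. The authors fix $c=1.1$, but their argument uses neither this value nor the sampling rule.

By Theorem 1, their elimination rule fails at $c=1.1$ under another sampling rule. For $c\le1.02$, it fails under their own.

**Theorem 4.** *Let $\gamma\le0.51$. For every $a,b,c$ and $\eta>0$, there is an instance on which the Adaptive Hoeffding Race removes the best arm with probability at least $1-\eta$.*

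We do not settle whether the algorithm is correct with both its published constants and its published sampling rule. Theorem 2 gives a safe version: use look-back counts with $s=1$, take $\gamma>c/2$, and choose $b$ from (3).

### 4.2 Best Arm Identification

With the veteran as judge, the sampling rule can be chosen for efficiency alone.

**Algorithm 1** Veteran Race (risk $\delta\le1/2$, parameter $0<\theta<1$)

Fix $\gamma>c/2$. Take the least admissible $b$ for which the right side of (3), with $s=1$, is at most $\delta$. Pull every arm once, then repeat:

1. While the veteran's bar exceeds some $U_i$, remove all such arms. If one arm remains, return it.
2. Let $j$ be the survivor with the largest $U_j$, and $i$ the survivor with the fewest samples. If $j$ is the veteran and $r_m(n_j)\le\theta r_1(n_i)$, pull $i$. Otherwise pull $j$.

As a benchmark, define for $k\ge2$

$$T_k=\min\{n:\ \hat\mu_k(n)+(1+2\theta)r_1(n)<\mu_1\}.$$

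This is the length of a one-sided boundary test for the sign of $\mu_k-\mu_1$, run by an agent who knows $\mu_1$. Its boundary does not depend on $K$.

**Theorem 5.** *With probability at least $1-\delta$, Algorithm 1 returns the best arm after at most*

$$(1+\theta)\sum_{k\ge2}T_k+C\max_{k\ge2}T_k\tag{4}$$

*pulls, where $C$ depends only on $\theta,a,c,\gamma$. Moreover, with $\Delta_k=\mu_1-\mu_k$,*

$$\mathbb ET_k=O\Big(1+\Delta_k^{-2}\big[\log(1/\delta)+\log\log(e+1/\Delta_k)\big]\Big).$$

For example, fix $\delta$, let $\Delta_2=K^{-1/2}$, and let all other gaps be 1. Then (4) has expectation $O(K\log\log K)$. A rule that keeps $\log K$ in the winner's radius, as in [2–5], needs $\Omega(K\log K)$ pulls even with constant rewards, however it samples. The order of (4) matches [10, 11] and does not improve on [12, 13]. What is gained is that the error guarantee survives any change to step 2.

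## 5 Conclusions

We determined when a race may take its union bound over the survivors alone. The critical coefficient of $\log m$ is half the setback. Letting the most sampled arm judge, or using look-back counts, gives rules that are safe under all sampling schemes. The boundary case $\gamma=s/2$ remains open, as does the correctness of the original Adaptive Hoeffding Race at $c=1.1$.

## A Appendix

### A.1 Pivot Principle

*Proof of Proposition 1.* For $j<k$, the difference

$$v_k(n)-v_j(n)=\frac{\phi_k-\phi_j}{\sqrt n\,\big(\sqrt{g(n)+\phi_k}+\sqrt{g(n)+\phi_j}\big)}\tag{5}$$

is nonincreasing in $n$. Write $J=J(n)$ and let $n'\ge n$. For $k>J$,

$$\mu_J-\mu_k\ge v_k(n)-v_J(n)\ge v_k(n')-v_J(n').$$

Thus $\mu_k+v_k(n')\le\mu_J+v_J(n')$. This proves $J(n')\le J$, and it bounds the terms $k\ge J$ in (2).

Now let $k<J$ and $n\le n'\le sn$. Write $w$ for the square root in (2). Then

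$$w-v_k(n')=\frac{s\phi_J-\phi_k}{\sqrt{n'}\,\big(\sqrt{g(n')+s\phi_J}+\sqrt{g(n')+\phi_k}\big)}.$$

The numerator is at least $s(\phi_J-\phi_k)$. Since $g(n)/n$ is nonincreasing, we have $g(n')\le sg(n)$. The denominator is therefore at most $s\sqrt n\big(\sqrt{g(n)+\phi_J}+\sqrt{g(n)+\phi_k}\big)$. Comparing with (5) gives

$$w-v_k(n')\ge v_J(n)-v_k(n)\ge\mu_k-\mu_J.\qquad\square$$

### A.2 Proof of the survivor inequalities

Call arm $i$ *sound* if $\hat\mu_i(n)+r_1(n)\ge\mu_i$ for all $n$. Define

$$q_j=1+\#\{i:\ 2\le i<j,\ i\text{ is sound}\},\qquad\phi_j=(\gamma/s)\log q_j.$$

Say that arm $j$ *overshoots* if $\hat\mu_j(n)>\mu_j+v_j(n)$ for some $n$. Let $E$ be the event that arm 1 is sound and no arm overshoots. This event depends only on the reward streams.

**Lemma 1.** *If $\sigma=2\gamma/(sc)>1$, then $\Pr[E^c]\le(2+\zeta(\sigma))\epsilon$.*

*Proof of Lemma 1.* We may assume $\epsilon<1$. By (1), the arms are sound independently, each with probability at least $1-\epsilon$. For each $q$, the number of indices $j\ge2$ with $q_j=q$ is thus dominated by a geometric variable of mean $1/(1-\epsilon)$.

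The variable $q_j$ is independent of the stream of arm $j$. By (1), the probability $x$ that some arm $j\ge2$ overshoots satisfies

$$x\le\epsilon\sum_{j\ge2}\mathbb E\,q_j^{-\sigma}\le\frac{\epsilon\,\zeta(\sigma)}{1-\epsilon}.$$

That event is independent of arm 1. So the probability that it occurs or arm 1 is unsound is at most $\epsilon+(1-\epsilon)x\le\epsilon+\epsilon\zeta(\sigma)$. Finally, arm 1 overshoots with probability at most $\epsilon$. $\square$

*Proof of Theorem 2.* Work on $E$. Let $P(n)$ be the set of sound arms among $1,\dots,J(n)$. Then $|P(n)|\ge q_{J(n)}$, and every $i\in P(n)$ has $U_i\ge\mu_{J(n)}$ at all times. If $m\ge|P(n)|$, then $\gamma\log m\ge s\phi_{J(n)}$. Since no arm overshoots, Proposition 1 yields the following.

$(*)$ A judge with $n'\in[n,sn]$ samples and count $m\ge|P(n)|$ posts a bar of at most $\mu_{J(n)}$.

We prove the following claim by induction over rulings: *for every $n$, all of $P(n)$ survives as long as no judge has had more than $sn$ samples.*

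Consider a ruling by a judge with $n'$ samples. Its look-back count is taken at a moment when no judge had yet had more than $sn'$ samples. By induction, this count is at least $|P(n')|$. Then $(*)$ gives

$$B\le\mu_{J(n')}\le\mu_1.\tag{6}$$

Now take any $n$ such that no judge, including this one, has had more than $sn$ samples.

- If $n\ge n'$, then $J(n)\le J(n')$, so (6) gives $B\le\mu_{J(n)}$.
- If $n<n'$, the look-back count is at least the current number of survivors, which is at least $|P(n)|$ by induction. Then $(*)$ gives $B\le\mu_{J(n)}$.

In both cases $P(n)$ survives the ruling, which completes the induction. Thus (6) holds at every ruling, and the sound arm 1 is never removed. Lemma 1 bounds $\Pr[E^c]$. $\square$

*Proof of Theorem 1, part 2.* While the setback is at most $s$, every look-back count equals the current number of survivors. Hence $F_s\subseteq E^c$. $\square$

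Corollary 1 follows from $(2+\zeta(1.2))\,\zeta(12/11)<90$.

To remove the factor $c$ from the threshold, take $1<c'\le c$. We have $\log_{c'}n+1\le\frac{\log c}{\log c'}(\log_cn+1)$. Applying (1) with base $c'$ therefore gives

$$\Pr\Big[\exists n:\ \hat\mu_i(n)-\mu_i\ge\sqrt{(g(n)+x)/n}\Big]\le C(a,c,c')\,e^{-2(b+x)/c'}.\tag{7}$$

If $\gamma>s/2$, choose $c'<2\gamma/s$ and use (7) in Lemma 1. This gives $\Pr[F_s]=O(e^{-2b/c'})$, uniformly over instances and races.

### A.3 Proof of the lower bounds

We use the law of the iterated logarithm and two standard facts about a fair $\pm1/2$ walk $W$ [19, Chapters III and VII].

- **(R1)** If $x_n\to\infty$ and $x_n=O(\log n)$, then $\Pr[W(n)>\sqrt{nx_n}]=e^{-(2+o(1))x_n}$.
- **(R2)** The walk fails to reach a given level $k$ steps away within $n$ steps with probability $O(k/\sqrt n)$.

*Proof of Theorem 1, part 1.* First let $s=1$. Give arm 1 the constant reward 1, give the others $N(0,1/4)$ rewards, and pull each arm once, starting with arm 1. The largest reward is $(1+o(1))\sqrt{(\log K)/2}$ in probability. Since $\gamma<1/2$, its bar exceeds $U_1$ with probability tending to one. Every judge has one sample, so $F_1$ occurs.

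Now let $s>1$. Multiplying all rewards by $h\le1$ has the same effect as dividing $a,b,\gamma$ by $h^2$. We may therefore assume $1/2<\gamma<s/2$.

The plan is to keep a reserve of arms on the verge of removal and to try them one at a time. Arm 1 removes the failures. The first lucky arm then removes the rest of the reserve.

**The instance.** Let $L\to\infty$ through the integers, and put

$$K=\lceil Le^{\sqrt{\log L}}\rceil,\qquad N=L^{40},\qquad N'=\lfloor sN\rfloor,\qquad\Delta=(1+1/L)\,r_K(N').$$

Arm 1 has constant reward $\Delta$. One arm, the *mask*, has fair rewards $\pm L^{-2}$. The others are *coins* with fair rewards $\pm1/2$.

For a coin with partial sums $W(n)$, set $Y(n)=W(n)+nr_1(n)$, so that its upper bound $U$ equals $Y(n)/n$. Let $\tau$ be the first $n\ge L^9$ with $Y(n)\le1$. Call the coin *parkable* if $\tau\le L^{18}$ and $Y(n)\ge1/2$ for $1\le n\le\tau$. Call it *lucky* if $W(N)/N>\Delta+2r_4(N)$.

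**Five likely events.** Each of the following has probability tending to one.

*(E1) Every coin has $|W(n)|/n<r_L(n)$ for all $n$.* By (7) with $c'<2\gamma$, the failure probability is $O(KL^{-2\gamma/c'})=o(1)$.

*(E2) At least $2L$ coins are parkable.* Since $a>1/2$, the law of the iterated logarithm gives $Y(n)\to\infty$ almost surely. Forcing finitely many initial steps upward then shows that $p_0=\Pr[Y(n)\ge1/2\text{ for all }n\ge1]$ is positive.

Given the first $L^9$ steps, we have $W(L^9)\le L^9/2$. By (R1), $Y(L^{18})\le0$ has conditional probability at least $(\log L)^{-2a+o(1)}$. Steps of $Y$ are at least $-1/2$, so $Y$ cannot jump from above 1 to below $1/2$. A coin is therefore parkable with probability at least $p_0(\log L)^{-2a+o(1)}$. The number of parkable coins is binomial, with mean of larger order than $L$.

*(E3) Each of the first $2L$ parkable coins has $Y(n)\le-1$ for some $n\in(\tau,\tau+L^3]$.* Over this interval, $nr_1(n)$ grows by at most $L^3r_1(L^9)=o(1)$. So it suffices that $W$ drops by 3. By the strong Markov property and (R2), the total failure probability is $O(L\cdot L^{-3/2})$.

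*(E4) One of the first $L$ parkable coins is lucky.* We have $|W(\tau)|\le L^{18}=o(\sqrt N)$, and

$$N\big(\Delta+2r_4(N)\big)^2=(\gamma/s+o(1))\log L.$$

Given their paths up to $\tau$, these coins are lucky independently. By (R1), each is lucky with probability $L^{-2\gamma/s+o(1)}$, and $2\gamma/s<1$.

*(E5) Within $L^3$ pulls, the sum of the mask's rewards makes $L$ round trips from $0$ to $L^{-2}$ and back.* The time needed has the law of the first passage time to a level $2L$ steps away. Apply (R2).

**The sampling rule.** Pull arm 1 exactly $N'$ times. Then run three phases.

1. Take the coins in order, pulling each until it is removed. As an exception, if a coin is found parkable at time $\tau$ and fewer than $2L$ are parked, leave it *parked* and move on.
2. Take the parked coins in order. Pull the mask until its sum is positive. Pull the coin until it has $N$ samples. Pull the mask until its sum is zero. If the coin is lucky, go to phase 3. Otherwise pull it until it is removed, and take the next coin.
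3. Pull each remaining parked coin until it is removed.

**The run.** Assume (E1)–(E5), and let $L$ be large. We record four facts.

- Arm 1 has $U_1\le2\Delta=o(L^{-19})$. Its bar always lies in $[\Delta/(L+1),\Delta)$.
- Up to time $\tau$, a parkable coin has $U\ge L^{-18}/2>U_1$. At time $\tau$, and for $L^3$ further pulls, its empirical mean is negative. Indeed, $W(\tau)\le1-\sqrt{bL^9}$.
- With at most $L^3$ samples, the mask has $U\ge\sqrt b\,L^{-3/2}-L^{-2}>U_1$, and its bar is below $-r_L(L^9)$. When its sum is positive, its empirical mean is at least $L^{-5}>\Delta$.
- While $m\ge L$, the bar of every coin is negative, by (E1).

In phases 1 and 2, as long as $m\ge L$, these facts show that only the coin currently being handled can be removed. The first $2L$ parkable coins all get parked, and by (E4) at most $L$ of them are tried. So $m\ge L$ throughout both phases.

Only arm 1 rules in these phases. The current coin cannot remove itself, and parked coins are never leaders. The mask is sampled only in phase 2, where (E1) gives the current coin $U>-r_L(L^9)$.

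While the mask's sum is positive, arm 1 is not the leader. Hence each coin tried in phase 2 reaches $N$ samples. A coin that is pulled until removal is almost surely removed in finite time, since its $U$ tends to zero and arm 1 is then the leader. Thus phase 3 begins with a lucky coin.

In phase 3, the lucky coin has a bar above $-r_K(N)>-L^{-18}/2$. By (E3), each parked coin reaches $U\le-L^{-18}/2$ within $L^3$ pulls, and its empirical mean stays negative meanwhile. So the lucky coin remains the leader and removes it.

If a ruling removes a parked coin that is still waiting, it also removes arm 1, whose upper bound is smaller. Otherwise the last parked coin is removed in a ruling with $m\le4$. That ruling has

$$B>\Delta+r_4(N)\ge U_1,$$

so it removes arm 1. The judges had $N'$ samples and then $N\ge N'/s$ samples. Hence $F_s$ occurs. $\square$

*Proof of Theorem 3.* Use the same construction with the new radii, taking $N=L^{40+2p}$ and $N'=N^2$. In (E1), and in the comparison with the mask's bar, replace $r_L(n)$ by the smaller radius $\sqrt{(g(n)+c\log L)/n}$. By (1), (E1) then fails with probability $O(KL^{-2})=o(1)$.

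Both $r_K(N)$ and $\Delta$ are still $o(L^{-19})$. Now $N\Delta^2\to0$, so (R1) shows that a parked coin is lucky with probability at least $(\log L)^{-O(1)}$. This gives (E4). The rest of the argument is unchanged, except that the setback is no longer bounded. $\square$

### A.4 Proof for the Adaptive Hoeffding Race

Let $T\to\infty$, and measure rewards in units of $\sqrt{T/2}$.

**Lemma 2.** *Fix finitely many numbers $y_k>0$. Let $X$ exceed a base value by $y_k$ units with probability $e^{-(y_k^2+1)T}$, and otherwise equal the base value. Then $X$ is $1/2$-subgaussian for large $T$.*

*Proof of Lemma 2.* Let $Z=X-\mathbb EX$, and choose $\omega>1$ with $\omega y_k^2<y_k^2+1$ for all $k$. Then $\xi=\mathbb E[Z^2e^{2\omega Z^2}]$ tends to zero. We use the inequalities $e^x\le1+x+x^2e^{|x|}/2$ and $|\lambda Z|\le\lambda^2/(8\omega)+2\omega Z^2$. They give

$$\mathbb Ee^{\lambda Z}\le1+\tfrac12\xi\lambda^2e^{\lambda^2/(8\omega)}\le e^{\lambda^2/(8\omega)+\xi\lambda^2/2}.$$

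The right side is at most $e^{\lambda^2/8}$ once $\xi$ is small. $\square$

*Proof of Theorem 4.* Put $\rho=1733^2$ and $\rho'=\rho+1245^2+1=4553315$. Arm 1 has a constant reward of one unit. The other arms are of two types, both $1/2$-subgaussian by Lemma 2.

- **Type I:** $\lceil e^{\rho T}\rceil$ arms. Each pays $1000$ with probability $e^{-(1000^2+1)T}$, and otherwise $0$.
- **Type II:** $\lceil e^{\rho'T}\rceil$ arms. Each pays $999$ with probability $e^{-(1245^2+1)T}$, pays $1486$ with probability $e^{-(1732^2+1)T}$, and otherwise pays $-246$.

Arm 1 is the best arm for large $T$. With probability tending to one, the reward streams satisfy all of the following.

1. Some type I arm $\beta$ begins $(1000,1000,1000)$, and at least $e^T$ type I arms begin $(1000,0)$. This holds because $\rho>3(1000^2+1)$.
2. Some type II arm $\alpha$ begins $(999,1486)$. This holds because $\rho>1732^2+1$.
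3. At most $2e^{\rho T}$ type II arms begin with a reward other than $-246$.
4. No arm has $\hat\mu(n)\ge999$ for any $n\ge5$. By Hoeffding's inequality, this fails with probability at most $K\sum_{n\ge5}e^{-998^2nT}$, and $5\cdot998^2>\rho'$.

Suppose that, on this event, arm 1 is never removed. Then every bar is at most $1+o(1)$ units. In particular, no arm with empirical mean at least 500 is removed.

The algorithm first pulls every arm once. From then until the second pull of $\alpha$, the leader has empirical mean at least 999. By property 4, it has at most four samples.

We claim that only the leader is pulled in this period. Inductively, the arms beginning $(1000,0)$ all survive, with mean 1000 or 500, so $m\ge e^T$. In absolute terms, the leader's radius is then at least $\sqrt{\gamma T/4}$, while all other radii are at most $\sqrt b$. This proves the claim. By property 4 the period is finite, so $\alpha$ does receive its second pull.

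Before that, $\beta$ must receive its third pull, since its mean is 1000 until then. This pull changes no empirical mean, so $\beta$ remains the leader. Its bar is at least

$$1000-\sqrt{1.02\,\rho'/3}-o(1)>-245.$$

Every type II arm that began with $-246$ has one sample and $U=-246+o(1)$. After this step all of them are gone, and $m\le4e^{\rho T}$.

The second pull of $\alpha$ then leaves it as the leader, with mean $1242.5$. Its bar is at least

$$1242.5-\sqrt{1.02\,\rho/2}-o(1)>4.$$

This removes arm 1, a contradiction. $\square$

In both decisive steps, the same arm leads before and after the pull. The proof therefore also applies if the leader is fixed before each pull, as in the pseudocode of [1].

### A.5 Proof for best arm identification

*Proof of Theorem 5.* Work on the event $E$ of Appendix A.2, with $s=1$. Arm 1 is sound and survives, so the arm $j$ in step 2 always has $U_j\ge\mu_1$.

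Suppose an arm $k\ge2$ is pulled in step 2. If it is pulled as $j$, then $U_k\ge\mu_1$. If it is pulled as $i$, it has just survived the bar of the veteran $j$, so

$$U_k\ge\hat\mu_j(n_j)-r_m(n_j)\ge U_j-2r_m(n_j)\ge\mu_1-2\theta r_1(n_k).$$

In either case $n_k\ne T_k$ before the pull. Hence arm $k$ receives at most $T_k$ pulls.

It remains to count the pulls of arm 1. Let $T_{(1)}\ge T_{(2)}\ge\cdots$ be the ordered values of the $T_k$, and let $\Sigma$ be their sum. Suppose arm 1 is pulled when $n_1>T_{(1)}$. It is then the veteran and is not $i$, so it is $j$, and $r_m(n_1)>\theta r_1(n_i)$.

Each of the $m-1$ other survivors has $T_k\ge n_i$. Thus $n_i\le t:=T_{(m-1)}$, and $r_m(n_1)>\theta r_1(t)$. Put $\lambda=n_1/t\ge1$. Using $g(n_1)\le g(t)+a\log(1+\log_c\lambda)$ and $g(t)\ge b$, we get

$$\theta^2\lambda<1+\frac{a\log(1+\log_c\lambda)+\gamma\log m}{b}.$$

Since $b$ is bounded below in terms of $a$ and $c$, this forces $\lambda\le C_1\log m$, with $C_1=C_1(\theta,a,c,\gamma)$. Therefore

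$$n_1\le C_1\log m\cdot\min\Big\{T_{(1)},\ \frac{\Sigma}{m-1}\Big\}.$$

For $m$ above a constant, the right side is at most $\theta\Sigma$. For smaller $m$, it is at most a constant times $T_{(1)}$. This proves (4). Every $T_k$ is finite almost surely, so the algorithm stops and returns arm 1.

Finally, let $t_k$ be the least $n$ with $(1+2\theta)r_1(n)\le(1-\theta)\Delta_k$. For $n\ge t_k$, the event $T_k>n$ requires $\hat\mu_k(n)-\mu_k\ge\theta\Delta_k$. By Hoeffding's inequality,

$$\mathbb ET_k\le t_k+\sum_{n\ge1}e^{-2n\theta^2\Delta_k^2}\le t_k+\frac1{2\theta^2\Delta_k^2}.$$

The definition of $r_1$ gives $t_k=O\big(1+\Delta_k^{-2}[b+\log\log(e+1/\Delta_k)]\big)$, and $b=O(\log(1/\delta))$. $\square$
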